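# Concave Relaxation of Coverage Functions: The Price of Black-Box Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted coverage function can be maximized by running stochastic gradient ascent on its concave relaxation and rounding the result. The relaxation is determined by the values of the function, yet it is normally computed by inspecting the underlying sets. We ask what it costs to use values alone. We show that $2^{O(1/\varepsilon)}$ queries evaluate the relaxation to accuracy $\varepsilon$, whatever the size of the instance, and that a polynomial factor more suffices to maximize it over any matroid polytope. The exponential is necessary, even with exact answers and a budget of two elements. When each query is answered by a fresh random sample, we determine the cost of evaluation up to factors polynomial in $1/\varepsilon$. It is $e^{\pi\beta/(2\varepsilon)}$, where $\beta=0.28016\ldots$ is Bernstein's constant. As an application, we attain the optimal approximation ratio for multi-coverage in the value oracle model.

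## 1 Introduction

Coverage functions are among the most widely used submodular objectives. They model influence in networks, facility location and exemplar-based clustering. Unlike general submodular functions, they come with a simple concave relaxation $\bar F$, the objective of the maximum coverage linear program [1]. Its maximum is an upper bound on the optimum, and its maximizers can be rounded to good solutions.

Karimi, Lucic, Hassani and Krause [13] made this relaxation the basis of a method for *stochastic* submodular maximization, where the objective is an expectation $f=\mathbb E[f_\gamma]$. They pose the problem in terms of access to sampled functions $f_\gamma$. To obtain a gradient of $\bar F$, however, they open a sample and list the sets that cover a given point. This is impossible when the sample comes from a closed simulator, or from an experiment that reports only its total reach.

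In principle the list is redundant, since $\bar F$ is a linear transform of the $2^n$ values of $f$. This raises a natural question: *how many of those values are needed to evaluate or maximize $\bar F$?* The multilinear extension needs few queries, but locates $\bar F$ only within a factor $1-1/e$. Reconstructing $f$ gives $\bar F$ exactly, but can take exponentially many queries in $n$.

We show that the cost is exponential in the inverse accuracy and in nothing else. Values of $f$ on random sets of varying density form a Laplace transform, and computing $\bar F$ amounts to inverting it.

**Our contributions.** We (i) give a black-box gradient method that maximizes $\bar F$ within a factor $1-\varepsilon$ using $2^{O(1/\varepsilon)}\mathrm{poly}(n)$ queries, (ii) prove that evaluation and maximization both need $2^{\Omega(1/\varepsilon)}$ queries even from an exact oracle, (iii) find the sharp exponent $\pi\beta/(2\varepsilon)$ for evaluation with one query per sample, (iv) show that reusing samples at least halves this exponent, and (v) attain the optimal ratio for $\ell$-multi-coverage from value queries alone.

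## 2 Background and problem formulation

Let $V$ be a ground set of $n$ elements, and write $x(P)=\sum_{i\in P}x_i$. A *weighted coverage function* (WCF) and its *concave relaxation* on $[0,1]^V$ are
$$f(S)=\sum_{P\subseteq V}w_P\,\mathbb 1[S\cap P\neq\emptyset],\qquad \bar F(x)=\sum_{P\subseteq V}w_P\min\{1,x(P)\},$$
where $w_P\ge0$. The weight of the empty set is irrelevant, and the other weights are determined by $f$ [8].

The multilinear extension $F$ satisfies $(1-1/e)\bar F\le F\le\bar F$. Given a point $x$ in a matroid base polytope $\mathcal P$, randomized pipage rounding returns a base $S$ with $\mathbb Ef(S)\ge F(x)$, for every submodular $f$ [7]. We write $\mathrm{LP}=\max_{x\in\mathcal P}\bar F(x)$, and assume that loops of the matroid have been deleted.

**Problem formulation.** An algorithm may query any set $S$, adaptively and at random. We consider two oracles.

- The *exact oracle* returns $f(S)$.
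- The *bandit oracle* draws a fresh $\gamma$ and returns $f_\gamma(S)$. Here each $f_\gamma$ is a WCF with $f_\gamma(V)\le1$, and $f=\mathbb E[f_\gamma]$.

The setting of [13], in which a sample may be evaluated repeatedly, lies between the two. Bandit algorithms run in it, and exact lower bounds apply to it by taking $\gamma$ constant.

Let $Q_{\rm exact}(\varepsilon)$ and $Q_{\rm bandit}(\varepsilon)$ be the least numbers of queries that estimate $\bar F(x)$ within $\varepsilon$ with probability $2/3$, for all $n$, all $x$, and all instances with $f(V)\le1$. It is not obvious that these numbers are finite.

**Further related work.** The relaxation and its generalizations are used with access to the set system in [1, 3, 4, 11, 13, 18, 20]. The closest oracle result is due to Chakrabarty and Huang [8], who reconstruct a WCF with $u$ nonzero weights from $O(nu)$ exact queries. For an expectation, $u$ is typically exponential. Oracle lower bounds for coverage functions appear in [2, 8], for different tasks. To our knowledge the query complexity of $\bar F$ has not been studied.

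Several of our tools are borrowed. The random sets below are the Poisson rounding of Dughmi, Roughgarden and Yan [10]. Filmus and Ward [12] combine evaluations at different densities with positive coefficients, whereas ours must be signed. Linial and Nisan [15] brought Chebyshev polynomials to inclusion–exclusion. Our exact lower bound joins a dual polynomial of the kind used in [5] with a hidden random set, as in [22]. Estimating a nonsmooth functional through best approximation, with a matching lower bound by duality, follows [6, 9, 14]. In particular, Cai and Low [6] met Bernstein's constant when estimating the $\ell_1$ norm of a Gaussian mean. The analysis of Laplace inversion in logarithmic coordinates goes back at least to [17].

## 3 The Concave Relaxation from Value Queries

**Queries as a Laplace transform.** For $s>0$, let $R(sx)$ contain each element $i$ independently with probability $1-e^{-sx_i}$. This set avoids $P$ with probability $e^{-sx(P)}$. Hence, for $R=R(sx)$,
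$$\mathbb Ef(R)=\sum_Pw_P\bigl(1-e^{-sx(P)}\bigr),\qquad \mathbb E\bigl[f(R\cup\{i\})-f(R)\bigr]=\sum_{P\ni i}w_Pe^{-sx(P)}.\tag{1}$$
We therefore want to build $\min\{1,z\}$ from the functions $1-e^{-sz}$. The coefficients need both signs, but the result must stay concave. The following lemma, proved in Appendix A, achieves this.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ there are explicit numbers $c_1,\dots,c_D$, with $D=O(1/\varepsilon)$ and $W:=\sum_jj|c_j|\le2^{O(1/\varepsilon)}$, such that $\phi(z)=\sum_jc_j(1-e^{-jz})$ is concave on $[0,\infty)$ and*
$$|\phi(z)-\min\{1,z\}|\le\varepsilon\min\{1,z\}\qquad\text{for all }z\ge0.$$

**Black-box gradient ascent.** Put $\tilde F(x)=\sum_Pw_P\,\phi(x(P))$. This function is concave, and $|\tilde F-\bar F|\le\varepsilon\,\mathrm{LP}$ on $\mathcal P$. By (1), the vector $\mathbf g$ below is an unbiased estimate of $\nabla\tilde F(x^{(t)})$ under either oracle.

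> **Algorithm 1: Maximizing the relaxation from value queries**
>
> 1. Choose any $x^{(1)}\in\mathcal P$.
> 2. For $t=1,\dots,T$:
>    - Draw $j$ with probability $j|c_j|/W$, and draw $R=R(jx^{(t)})$.
>    - Query the oracle to form $\mathbf g_i=W\operatorname{sign}(c_j)\,\bigl(f(R\cup\{i\})-f(R)\bigr)$ for all $i$.
>    - Set $x^{(t+1)}=\mathrm{Project}_{\mathcal P}(x^{(t)}+\eta\,\mathbf g)$.
> 3. Return $\bar x=\frac1T\sum_{t=1}^Tx^{(t)}$.

**Convergence rate.** Suppose that the domain has diameter at most $B$ and that $\|\mathbf g\|_2\le\rho$. With $\eta=B/(\rho\sqrt T)$, projected stochastic gradient ascent has expected error at most $B\rho/\sqrt T$ [19, Ch. 14].

For a matroid of rank $k$ we may take $B=\sqrt{2k}$ and $\rho=WM\sqrt n$. Here $M=\max_if(\{i\})\le\mathrm{LP}$ for the exact oracle, and $M=1\ge \mathrm{LP}$ for the bandit oracle. Taking $T=\lceil2knW^2/\varepsilon^2\rceil$ gives
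$$\mathbb E\bar F(\bar x)\ge\mathrm{LP}-2\varepsilon\,\mathrm{LP}-\varepsilon M.$$
Rescaling $\varepsilon$ proves the following.

**Theorem 2.** *For every WCF and every matroid of rank $k$, Algorithm 1 uses $2^{O(1/\varepsilon)}kn^2$ queries and returns $\bar x\in\mathcal P$. With the exact oracle, $\mathbb E\bar F(\bar x)\ge(1-\varepsilon)\mathrm{LP}$. With the bandit oracle, $\mathbb E\bar F(\bar x)\ge\mathrm{LP}-\varepsilon$.*

Each iteration needs $n+1$ queries and one projection, so the running time is polynomial for fixed $\varepsilon$. The queried sets have expected size $O(k/\varepsilon)$ and need not be feasible.

**The exponential is necessary.** One might blame the factor $W$ on sampling noise and hope to remove it with exact arithmetic. This is not possible (Appendix B).

**Theorem 3.** *For small $\varepsilon$, each of the following tasks requires $2^{\Omega(1/\varepsilon)}$ exact queries to succeed with probability $2/3$, already for WCFs with $f(V)\le1$ and $n=O(1/\varepsilon)$:*

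*(a) estimating $\bar F(x)$ within $\varepsilon$ at a given point $x$;*

*(b) finding $x\in\mathcal P$ with $\bar F(x)\ge\mathrm{LP}-\varepsilon$, for the uniform matroid of rank $2$.*

**Remark.** In (b), the discrete problem is solved exactly by querying all $O(1/\varepsilon^2)$ pairs. In the oracle model, the relaxation can thus be exponentially harder than the problem it relaxes. Seeing the sets also helps exponentially, since $O(1/\varepsilon^2)$ samples of $P$ estimate $\bar F(x)$ by averaging. The lower bound concerns the relaxation itself. A $(1-1/e)$-approximate set can be found with polynomially many queries [7].

**The sharp exponent.** Bernstein's constant is
$$\beta=\inf_G\ \sup_{u\in\mathbb R}\bigl||u|-G(u)\bigr|,\tag{2}$$
where $G$ ranges over real entire functions of exponential type at most $1$. By a theorem of Bernstein (see [16]), it equals the limit of $d$ times the best uniform error of a degree-$d$ polynomial approximation to $|u|$ on $[-1,1]$. Its value is $0.280169\ldots$ [21]. Our proofs use only (2).

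**Theorem 4.** *As $\varepsilon\to0$,*
$$\Omega(\varepsilon^{3})\,e^{\pi\beta/(2\varepsilon)}\ \le\ Q_{\rm bandit}(\varepsilon)\ \le\ O(\varepsilon^{-6})\,e^{\pi\beta/(2\varepsilon)}.$$
*The upper bound is attained by non-adaptive queries.*

Equivalently, the best accuracy after $Q$ queries is $(\pi\beta/2+o(1))/\ln Q$, where $\pi\beta/2\approx0.4401$.

The constant has two sources (Appendix C). In the variable $\ln z$, approximating the corner of $\min\{1,z\}$ within $\varepsilon$ takes frequencies up to $\sigma\approx\beta/(2\varepsilon)$. A query damps frequency $\sigma$ by about $e^{-\pi\sigma/2}$, so detecting it takes about $e^{\pi\sigma}$ samples.

**Reusing samples.** Evaluating a sample more than once saves a square root (Appendix D).

**Proposition 5.** *If each sample may be evaluated repeatedly, then $\varepsilon^{-O(1)}e^{\pi\beta/(4\varepsilon)}$ queries in total estimate $\bar F(x)$ within $\varepsilon$ with probability $2/3$. In particular, this bounds $Q_{\rm exact}(\varepsilon)$.*

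Together with Theorem 3, this gives $Q_{\rm exact}(\varepsilon)=2^{\Theta(1/\varepsilon)}$. We have not determined the best constant in this exponent.

## 4 Applications

**Influence maximization.** In the Independent Cascade model, the fraction of nodes reached in one realization is a WCF [13]. A bandit query seeds a set and records the size of a single cascade. Theorem 2 therefore solves the relaxation of [13] from cascade sizes alone, without knowing the graph or the edge probabilities.

**Multi-coverage and facility location.** Fix $\ell\ge2$. An *$\ell$-multi-coverage function* and its relaxation are
$$f(S)=\sum_Pw_P\min\{\ell,|S\cap P|\},\qquad\bar F_\ell(x)=\sum_Pw_P\min\{\ell,x(P)\}.$$
An example is facility location in which each customer collects the sum of its $\ell$ best utilities.

Barman, Fawzi, Ghoshal and Gürpınar [4, Section 2] prove, term by term, that on a base polytope
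$$F\ge\alpha_\ell\bar F_\ell,\qquad\alpha_\ell=1-\ell^\ell e^{-\ell}/\ell!\,.\tag{3}$$
For instance, $\alpha_2\approx0.729$. Beating $\alpha_\ell$ by a constant is NP-hard [3], and the greedy algorithm guarantees only $1-1/e$ [4]. To our knowledge, all earlier algorithms that attain $\alpha_\ell$ read the set system.

Here the weights are no longer determined by $f$, because sets with $|P|\le\ell$ contribute only a linear function. The remaining sets can still be accessed (Appendix E).

**Lemma 6.** *Let $f^\circ(S)=\sum_{|P|>\ell}w_P\mathbb 1[S\cap P\ne\emptyset]$ and $M=\max_if(\{i\})$. For every $S$, $n^{O(\ell)}$ exact queries to $f$ give an unbiased estimate of $f^\circ(S)$ whose absolute value is at most $n^{O(\ell)}M$.*

The function $f^\circ$ is a WCF. Writing $\bar F^\circ$ for its relaxation, we have
$$\bar F_\ell(x)=\ell\,\bar F^\circ(x/\ell)+\sum_i\bigl(f(\{i\})-f^\circ(\{i\})\bigr)x_i .$$
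Both terms are nonnegative. Replacing $\bar F^\circ$ by $\tilde F^\circ$ therefore gives a concave function within a factor $1\pm\varepsilon$ of $\bar F_\ell$. By (1) and Lemma 6, it has an unbiased gradient estimate with entries bounded by $Wn^{O(\ell)}M$. Since $M\le\max_{\mathcal P}\bar F_\ell$, the analysis of Algorithm 1 applies. Pipage rounding and (3) then give the following.

**Theorem 7.** *Given a matroid and an exact oracle for an $\ell$-multi-coverage function, one can find a base $S$ in time $n^{O(\ell)}2^{O(1/\varepsilon)}$ such that*
$$\mathbb Ef(S)\ge(1-\varepsilon)\,\alpha_\ell\max_{\mathcal P}\bar F_\ell\ge(1-\varepsilon)\,\alpha_\ell\,\mathrm{OPT}.$$

## A Proof of Lemma 1

For odd $d\ge3$, let $T_d$ be the Chebyshev polynomial and put $K_d(u)=(T_d(u)/(du))^2$. This is an even polynomial of degree $2d-2$. From $|T_d(\sin\theta)|=|\sin d\theta|$ we get $K_d(0)=1$ and
$$0\le K_d(u)\le\min\{1,(du)^{-2}\}\ \text{ for }|u|\le1,\qquad K_d(u)\ge4/\pi^2\ \text{ for }|u|\le1/d.\tag{4}$$

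Let $Y\in(0,1)$ have the Jackson-type density
$$K_d(y-1/e)^2/Z=\sum_{j=1}^{4d-3}b_jy^{j-1}.$$
By (4), the normalizer satisfies $Z=\Omega(1/d)$. Put $\tau=-\ln Y$ and $\phi(z)=\mathbb E\min\{\tau,z\}$, which is concave. Integrating $\Pr[\tau>z]=\sum_jb_je^{-jz}/j$ shows that $\phi$ has the required form, with $c_j=b_j/j^2$.

For the error, note that $|\min\{\tau,z\}-\min\{1,z\}|\le|\tau-1|\min\{1,z\}$. So it suffices to bound $\mathbb E|\ln Y+1|$.

- For $y\ge1/(2e)$ we have $|\ln y+1|\le2e|y-1/e|$. This range contributes $O(d)\int|u|\min\{1,(du)^{-4}\}\,\mathrm du=O(1/d)$.
- For $y<1/(2e)$ the density is $O(d^{-3})$ and $|\ln y+1|$ is integrable. This range contributes $O(d^{-3})$.

Hence $d=O(1/\varepsilon)$ suffices.

Finally, the absolute coefficients of $T_d$ sum to at most $3^d$, by its recurrence. Shifting the argument by $1/e$ multiplies this sum by at most $2^d$. The sum is submultiplicative, so $W\le\sum_j|b_j|\le6^{4d}/Z$. ∎

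## B Proof of Theorem 3

We first construct two instances with no common good answer. We then perturb them slightly so that exact queries cannot tell them apart.

### B.1 Two incompatible instances

Take a large odd $d$, let $m=32d$, and let $A$ be a set of $N=2m$ elements. The polynomial $q(t)=K_d((t-m)/m)$ has degree less than $N/32$. Define a probability distribution on the subsets of $A$ by $\mu(P)=q(|P|)/Z$, and let $p_t$ be the probability that $|P|=t$. By (4) and $\binom Nt\le\binom Nm$,
$$p_{m+j}=p_{m-j}\le p_m\min\{1,1024/j^2\},\qquad\text{and hence}\qquad p_m\ge1/129.\tag{5}$$
Since $\deg q<N$, we also have $\sum_t(-1)^tp_t=0$.

Let $V=A\cup\{a,b\}$ and $\theta=\sum_{t\le m}p_t\,t/m$. For a measure $0\le\nu\le2\mu$, define the WCF
$$f_\nu(S)=\sum_{P\subseteq A}\nu(P)\,\mathbb 1[S\cap P\ne\emptyset]+\frac\theta2\,|S\cap\{a,b\}|.$$
Then $f_\nu(V)\le3$, and we will divide by $3$ at the end.

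Put $\mu_\pm(P)=\mu(P)(1\pm(-1)^{|P|})$. Let $\bar F_\pm$ be the corresponding relaxations, with maxima $\mathrm{LP}_\pm$ over $\mathcal P=\{x\in[0,1]^V:x(V)=2\}$. For $x\in\mathcal P$ write $\lambda=x(A)/2\in[0,1]$. By concavity and symmetry,
$$\bar F_\pm(x)\le\Psi_\pm(\lambda):=\sum_tp_t\bigl(1\pm(-1)^t\bigr)\min\{1,\lambda t/m\}+\theta(1-\lambda),$$
with equality when $x$ is constant on $A$.

On the interval $I=[\frac m{m+1},1]$, the function $\Psi_\pm$ is linear with slope $\pm\delta$, where $\delta=\sum_{t\le m}(-1)^tp_t\,t/m$. The sequence $(-1)^tp_t$ is symmetric about the even number $m$ and sums to zero. Therefore $\sum_{t\le m}(-1)^tp_t=p_m/2$. By (5), for large $m$,
$$\delta\ge p_m\Bigl(\frac12-\sum_{j=1}^m\frac jm\cdot\frac{1024}{j^2}\Bigr)\ge\frac1{400}.$$

Put $\Delta=\delta/(2(m+1))=\Omega(1/N)$. Two facts follow.

1. *Some fixed $x^*$ satisfies $|\bar F_+(x^*)-\bar F_-(x^*)|\ge2\Delta$.* Indeed, $\Psi_+-\Psi_-$ changes by $4\Delta$ across $I$.
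2. *Every $x\in\mathcal P$ satisfies $\bar F_+(x)\le\mathrm{LP}_+-\Delta$ or $\bar F_-(x)\le\mathrm{LP}_--\Delta$.* If $\lambda$ is at most the midpoint of $I$, the first inequality holds, because $\Psi_+$ is increasing by concavity. Otherwise the second holds.

### B.2 Hiding the sign

Let $C$ be a uniformly random subset of $A$, and define
$$\mu^C_\pm(P)=\mu(P)\Bigl(1\pm(-1)^{|P|}\,\mathbb 1\bigl[|P\setminus C|\ge N/8\bigr]\Bigr).$$

*The relaxations barely change.* We have $\mu(P)\le1/\binom Nm\le(N+1)2^{-N}$. For independent uniform $P$ and $C$, the size $|P\setminus C|$ is $\mathrm{Bin}(N,1/4)$. Hoeffding's inequality gives
$$\mathbb E_C\|\mu^C_\pm-\mu_\pm\|_1\le(N+1)e^{-N/32}.$$
So with probability $1-o(1)$, both new relaxations are uniformly within $\Delta/4$ of the old ones.

*A fixed query almost always reveals nothing.* For $B\subseteq A$, let
$$\Sigma_C(B)=\sum_{P\subseteq B}(-1)^{|P|}q(|P|)\,\mathbb 1\bigl[|P\setminus C|\ge N/8\bigr].$$
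Then
$$f_{\mu^C_\pm}(S)-f_\mu(S)=\pm\bigl(\Sigma_C(A)-\Sigma_C(A\setminus S)\bigr)/Z.$$

We claim that, for fixed $B$, $\Sigma_C(B)=0$ with probability at least $1-e^{-N/64}$. If $|B|<N/8$, every term vanishes. Otherwise, Hoeffding's inequality gives $|B\cap C|\ge N/32>\deg q$ with the stated probability. In that case, fix $P\setminus C$ and sum over $P\cap C\subseteq B\cap C$. Up to sign, this sum is a finite difference of $q$ of order $|B\cap C|$, which is zero.

### B.3 Conclusion

Consider an algorithm that makes at most $e^{N/128}$ queries, and run it on $f_{\mu^C_\pm}$ with a random sign and a random $C$. Fix its coins, and list the queries it would make on $f_\mu$. By a union bound, with probability $1-o(1)$ it receives the same answers under both signs, and so returns the same output.

Suppose that this output has error at most $\Delta/4$ under both signs, and that the relaxations are close as in B.2. In task (a), it is then within $\Delta/2$ of both values $\bar F_\pm(x^*)$, contradicting Fact 1. In task (b), it is within $3\Delta/4$ of optimal for both $\bar F_\pm$, contradicting Fact 2.

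The success probability is therefore at most $1/2+o(1)$. After dividing the functions by $3$, this holds for every $\varepsilon\le\Delta/12$. We may thus take $N=\Theta(1/\varepsilon)$. ∎

## C Proof of Theorem 4

Write $z=e^u$. The target function and the response to a query become
$$H(u)=\min\{1,e^u\},\qquad\Lambda(u)=1-e^{-e^u}.$$
Changing the density of a query translates $\Lambda$.

Let $\hat a(\omega)=\int a(u)e^{-i\omega u}\,du$. Let $\mathcal B_\sigma$ consist of the real functions $g(u)=c+\int_{-\infty}^ua$, where $a\in L^1(\mathbb R)$ and $\hat a$ vanishes outside $[-\sigma,\sigma]$. This is a translation-invariant subspace of the continuous functions on $[-\infty,\infty]$. Its members extend to entire functions of type at most $\sigma$. Distances below are in the supremum norm, and $\sigma$ is large.

### C.1 Two approximation lemmas

**Lemma 8.** *We have $\operatorname{dist}(H,\mathcal B_\sigma)=\beta/(2\sigma)+O(\sigma^{-2})$. An error of this form is attained by some $g\in\mathcal B_\sigma$ with $g(-\infty)=0$ and $\|g'\|_1=O(\sigma)$.*

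*Proof.* Let $\chi(u)=(\sin u/u)^4$, and let $J$ be the probability density proportional to $\chi(\sigma u/4)$. It is even, its second moment is $O(\sigma^{-2})$, and $\hat J$ vanishes outside $[-\sigma,\sigma]$. Put
$$H_0=H+\tfrac12|u|,\qquad H_1=H+\tfrac12|u|\,\chi.$$
The derivative of $H$ jumps by $-1$ at zero, and the added terms cancel this jump. So $H_0'$ and $H_1'$ are Lipschitz, and Taylor's formula gives $\|H_i-H_i*J\|_\infty=O(\sigma^{-2})$.

For the lower bound, the estimate $|\chi(u+iy)|=O(e^{4|y|}(1+|u|)^{-4})$ shows that $H_0*J$ is entire of type at most $\sigma$. For $g\in\mathcal B_\sigma$, the function $2(H_0*J-g)$ also has type at most $\sigma$. It approximates $|u|$ within $2\|H-g\|_\infty+O(\sigma^{-2})$. By (2) and rescaling, this error is at least $\beta/\sigma$.

For the upper bound, choose $G$ in (2) with error at most $\beta+1/\sigma$. Put $G_\sigma(u)=\sigma^{-1}G(\sigma u)\chi(u)$. This function has type at most $\sigma+4$ and is $O((1+|u|)^{-3})$ on the real line. By the Paley–Wiener theorem its transform vanishes outside $[-\sigma-4,\sigma+4]$. By Bernstein's inequality, $\|G_\sigma'\|_1\le(\sigma+4)\|G_\sigma\|_1=O(\sigma)$.

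Since $H_1'\in L^1$ and $H_1(-\infty)=0$, the function $g=H_1*J-\frac12G_\sigma$ lies in $\mathcal B_{\sigma+4}$ and has the stated properties. Replacing $\sigma$ by $\sigma-4$ changes the error bound by $O(\sigma^{-2})$. ∎

**Lemma 9.** *(i) Every $g\in\mathcal B_\sigma$ with $g(-\infty)=0$ equals $\Lambda*r$ for a real function $r$ with $\|r\|_1=O(e^{\pi\sigma/2})\|g'\|_1$.*

*(ii) $\operatorname{dist}(\Lambda,\mathcal B_\sigma)=O(\sigma e^{-\pi\sigma/2})$.*

*Proof.* Let $\kappa=\Lambda'$. Then $\hat\kappa(\omega)=\Gamma(1-i\omega)$, so
$$|\hat\kappa(\omega)|^2=\frac{\pi\omega}{\sinh\pi\omega},\qquad\Bigl|\frac{\hat\kappa'(\omega)}{\hat\kappa(\omega)}\Bigr|=O(\log(2+|\omega|)).$$
Thus $\hat\kappa$ and its derivative are $O((1+|\omega|)e^{-\pi|\omega|/2})$, while $1/\hat\kappa$ and its derivative are $O(e^{\pi|\omega|/2})$.

We use the bound $\|b\|_1=O(\|\hat b\|_2+\|\hat b'\|_2)$, which follows from Cauchy–Schwarz and Plancherel. Let $\xi_\sigma$ equal $1$ on $[-\sigma,\sigma]$, vanish outside $[-\sigma-1,\sigma+1]$, and be linear in between.

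For (i), define $b$ by $\hat b=\xi_\sigma/\hat\kappa$. It is real, and $\|b\|_1=O(e^{\pi\sigma/2})$. The function $r=b*g'$ satisfies $\kappa*r=g'$, and integration gives $\Lambda*r=g$.

For (ii), define $b$ by $\hat b=(1-\xi_{\sigma-1})\hat\kappa$. The function $\int_{-\infty}^u(\kappa-b)$ lies in $\mathcal B_\sigma$. Its distance from $\Lambda$ is at most $\|b\|_1=O(\sigma e^{-\pi\sigma/2})$. ∎

### C.2 The estimator

By Lemma 8, we can choose $\sigma=\beta/(2\varepsilon)+O(1)$ and $g$ with $\|g-H\|_\infty\le\varepsilon-\varepsilon^2$. Lemma 9(i) gives $r$ with $\|r\|_1=O(\sigma e^{\pi\sigma/2})$ such that
$$g(\ln z)=\int\bigl(1-e^{-e^{-v}z}\bigr)r(v)\,dv\qquad\text{for all }z\ge0.$$

Draw $v$ with density $|r|/\|r\|_1$, query $R(e^{-v}x)$, and multiply the answer by $\|r\|_1\operatorname{sign}r(v)$. By (1), the result has mean $\sum_Pw_P\,g(\ln x(P))$. Since $f(V)\le1$, this mean is within $\varepsilon-\varepsilon^2$ of $\bar F(x)$.

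By Chebyshev's inequality, the average of $\lceil3\|r\|_1^2/\varepsilon^4\rceil=O(\varepsilon^{-6})e^{\pi\beta/(2\varepsilon)}$ repetitions is within $\varepsilon^2$ of its mean with probability $2/3$.

### C.3 The lower bound

Now choose $\sigma=\beta/(2\varepsilon)-O(1)$ so that $\delta_\sigma=\operatorname{dist}(H,\mathcal B_\sigma)$ satisfies $(1-2\varepsilon)\delta_\sigma>\varepsilon$. By the Hahn–Banach and Riesz theorems, there is a signed measure on $[-\infty,\infty]$ of norm one that annihilates $\mathcal B_\sigma$ and integrates $H$ to $\delta_\sigma$. It annihilates constants, so it equals $(\nu_+-\nu_-)/2$ for two probability measures $\nu_\pm$.

Define two laws for $z\in[0,\infty]$. Take $z=0$ and $z=\infty$ with probability $\varepsilon$ each, and otherwise take $z=e^u$ with $u\sim\nu_\pm$. Then
$$\mathbb E_+\min\{1,z\}-\mathbb E_-\min\{1,z\}=2(1-2\varepsilon)\delta_\sigma>2\varepsilon.\tag{6}$$
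For $s>0$, the numbers $a_\pm(s)=\mathbb E_\pm[1-e^{-sz}]$ lie in $[\varepsilon,1-\varepsilon]$. By Lemma 9(ii) and translation invariance, they differ by $O(\sigma e^{-\pi\sigma/2})$, uniformly in $s$.

Take $L\le n$ and $x_i=L/n$ for all $i$. To generate a sample, draw $z$, put each element into a set $P$ independently with probability $1-e^{-z/L}$, and let $f_\gamma(S)=\mathbb 1[S\cap P\ne\emptyset]$. As $n\to\infty$ and then $L\to\infty$, bounded convergence gives $\bar F_\pm(x)\to\mathbb E_\pm\min\{1,z\}$. By (6), we can fix $L$ and $n$ so that the two values differ by more than $2\varepsilon$.

A successful estimator identifies the sign with probability $2/3$. By Pinsker's inequality, its two transcript distributions have Kullback–Leibler divergence $\Omega(1)$.

The empty query reveals nothing. Any other query $S$ returns a fresh bit with mean $a_\pm(|S|/L)$. By the chain rule, it adds at most
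$$\frac{(a_+-a_-)^2}{\varepsilon(1-\varepsilon)}=O(\varepsilon^{-3})\,e^{-\pi\beta/(2\varepsilon)}$$
to the divergence. The lower bound follows. ∎

## D Proof of Proposition 5

Keep $\sigma$ and $g$ from C.2, and let $h=\lceil\sigma\rceil+1$. We replace $\Lambda$ by the sharper response $\Lambda_h(u)=\Pr[\mathrm{Poi}(e^u)\ge h]$. Its derivative has transform $\Gamma(h-i\omega)/\Gamma(h)$. For $|\omega|\le h$, the logarithmic derivative of this transform is $O(\log h)$, and the product formula for $\Gamma$ gives
$$\Bigl|\frac{\Gamma(h)}{\Gamma(h-i\omega)}\Bigr|^2=\prod_{j\ge h}\Bigl(1+\frac{\omega^2}{j^2}\Bigr)\le2\exp\int_h^\infty\ln\Bigl(1+\frac{h^2}{t^2}\Bigr)dt=2^{1-h}e^{\pi h/2}.$$
The proof of Lemma 9(i) now gives $g=\Lambda_h*r$ with $\|r\|_1^2\le\varepsilon^{-O(1)}2^{-h}e^{\pi h/2}$.

Put $\eta=\varepsilon^2/(2\|r\|_1)$. It suffices to show that, for any $s$, we can spend $\varepsilon^{-O(1)}2^h$ queries to generate a bit whose mean is within $\eta$ of
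$$\sum_Pw_P\Pr[\mathrm{Poi}(sx(P))\ge h].\tag{7}$$
Indeed, we then use these bits in place of the oracle answers in C.2. The added bias is at most $\varepsilon^2/2$, and $O(\|r\|_1^2/\varepsilon^4)$ repetitions make the sampling error at most $\varepsilon^2/2$. The total cost is $\varepsilon^{-O(1)}e^{\pi h/2}$, as claimed.

Draw one sample $f_\gamma$. View its weights as the law of a random set $P$, with the remaining mass on $\emptyset$. Let $L=\lceil h^2/\eta\rceil$, and draw independent copies $R_1,\dots,R_L$ of $R(sx/L)$. Call $t$ a *hit* if $R_t$ meets $P$.

Given $P$, the hits are distributed as the occupied cells when $\mathrm{Poi}(sx(P))$ balls are thrown into $L$ cells. Any $h$ given balls collide with probability at most $h^2/L\le\eta$. So the probability of at least $h$ hits is within $\eta$ of (7).

We decide this event by locating the first $h$ hits in order, each by binary search. This takes $O(h\log L)=O(\varepsilon^{-2})$ tests of whether an interval contains a hit.

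Although $P$ is unseen, we can simulate the tests. Given the sets $R_t$, each history of outcomes says that $P$ avoids a known set $B$ and meets known sets $U_1,\dots,U_j$, with $j\le h$. There is one such set for each located hit, and at most one for the current search interval. By inclusion–exclusion, this history has probability
$$\sum_{I\subseteq[j]}(-1)^{|I|}\Bigl(1-f_\gamma\Bigl(B\cup\bigcup_{i\in I}U_i\Bigr)\Bigr).$$
Each outcome can therefore be drawn from its exact conditional distribution with $O(2^h)$ queries. ∎

## E Proof of Lemma 6

For disjoint sets $U$ and $R$ with $|U|=\ell+1$, put
$$X_U(R)=-\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}f(R\cup U').$$
Only sets $P\supseteq U$ contribute to this difference. The second difference of $j\mapsto\min\{\ell,j\}$ is $-\mathbb 1[j=\ell-1]$, so its difference of order $\ell+1$ is $-(-1)^j\binom{\ell-1}j$. Hence
$$X_U(R)=\sum_{P\supseteq U}w_P\,(-1)^{|R\cap P|}\binom{\ell-1}{|R\cap P|}.$$

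Let $B$ be disjoint from $U$. Draw $s\in[0,1]$ with density $(\ell-1)(1-s)^{\ell-2}$, and let $R$ keep each element of $B$ independently with probability $s$. If $|B\cap P|=j$, the beta integral gives
$$\Pr[|R\cap P|=a]=\binom{j-a+\ell-2}{\ell-2}\Big/\binom{j+\ell-1}{\ell-1}\qquad(0\le a\le j).$$
The sum $\sum_{a=0}^j(-1)^a\binom{\ell-1}a\binom{j-a+\ell-2}{\ell-2}$ is the coefficient of $y^j$ in $(1-y)^{\ell-1}(1-y)^{-(\ell-1)}=1$. Therefore
$$\mathbb EX_U(R)=\sum_{P\supseteq U,\ P\cap B=\emptyset}w_P.\tag{8}$$

Now order $V$ so that the elements of $S$ come first. Classify each $P$ with $|P|>\ell$ by the set $U$ of its first $\ell+1$ elements. Then $P$ meets $S$ exactly when $U$ does. The class of $U$ consists of the sets that contain $U$ and avoid $B=\{i\notin U:i<\max U\}$, so (8) estimates its total weight without bias.

Summing over all $U$ that meet $S$ gives an unbiased estimate of $f^\circ(S)$. It is a signed sum of at most $2^{\ell+1}\binom n{\ell+1}$ values of $f$, each at most $f(V)\le nM$. ∎
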